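# Convergence of the Unsymmetrized PGD with Stable Modes for Elliptic Problems Parametrized by the Péclet Number

Claude

*Autonomous unpublished manuscript*

We study the standard Galerkin proper generalized decomposition (PGD), with no symmetrization and no updating of earlier modes. The operator is the sum of a symmetric coercive part and an accretive part, the latter multiplied by a parameter that ranges over a compact subset of $(0,\infty)$. We prove that the rank-one expansion converges for every square-integrable load and every Péclet number, provided that each mode is a linearly stable fixed point of the power iteration. It then attains every algebraic rate of the proper orthogonal decomposition. Stable modes need not exist. For loads of finite rank, we show that modes of rank at most two always exist, and that those of nearly maximal energy give geometric convergence. Stable modes also give convergence of the space–time PGD for the heat equation with zero initial value. For general parameter dependence the conclusion fails: the expansion can diverge exponentially with attracting modes and an arbitrarily small skew-symmetric part.

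**Keywords: proper generalized decomposition, non-symmetric problems, Galerkin modes, power iteration algorithm, Sylvester equation**

## 1 INTRODUCTION

This study concerns the convergence of the PGD when it is applied directly to a non-symmetric problem. The method [1–4] builds a separated approximation one term at a time. Each term solves a pair of coupled Galerkin equations for the current residual, and is computed by an alternating fixed-point scheme, the power iteration (PI) algorithm. A recent review may be found in [5].

For symmetric problems, the Galerkin equations are optimality conditions for an energy, and the convergence theory rests on this fact. The Poisson equation is treated in [6], convex minimization in [7], abstract elliptic problems in [8], and parametric problems with modes of any fixed rank in [9]. In [7], local minimizers are shown to suffice for products of two factors.

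A non-symmetric problem has no such energy. In [10], it is shown that the Galerkin equations may have no nonzero rank-one solution, and the algorithms for which a general convergence theorem is given there minimize a residual.

The present study is motivated by [11], where a general family of symmetrizations is introduced for parametric problems. One of them, the targeted-norm (TN) method, reproduces the proper orthogonal decomposition (POD) in a preset norm, at the cost of inverting the operator at each parameter value. The tests in [11] take the Péclet number as the parameter of a convection–diffusion equation. The unsymmetrized PGD also converges in these tests, though more slowly. To our knowledge, no published theorem explains this.

We analyze the standard method for the class of problems to which that test belongs: a fixed symmetric coercive form, plus a positive parameter times a fixed accretive form (**Section 2**). In this class, every Galerkin mode compresses a suitably weighted residual between two orthogonal projectors. This limits the number of large modes, independently of the Péclet number (**Section 3**).

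Our main result is that the expansion converges for every square-integrable load if each mode is a linearly stable fixed point of the PI algorithm. It then matches every algebraic rate of the POD (**Section 4**). Stability plays the part that local minimality plays in [7].

We next address the existence of modes. For any affine coercive problem with a load of finite rank, nonzero real modes of rank at most two exist at each step. In the class of Section 2, those of nearly maximal energy give geometric convergence (**Section 5**). We then prove convergence for the heat equation, with stable modes or with a separable source (**Section 6**). Finally, we give examples of divergence outside the class, one of them with arbitrarily small asymmetry (**Section 7**).

Several ingredients have precedents. Lemma 1 is closely related to the computation in [12] which shows that greedy corrections preserve semi-definiteness for symmetric Lyapunov equations. Determinants are a standard tool in the analysis of greedy bases [13]. Alternating least squares is linearized in [14] to study its local convergence. The use of the trace formula to show that a dissipative operator has enough eigenvalues goes back to Lidskii (see [15]). Our last counterexample exploits the logarithmic growth of triangular truncation, which is known to affect Gauss–Seidel methods [16].

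## 2 PARAMETRIC NON-SYMMETRIC PROBLEMS AND GALERKIN MODES

Let $(\Gamma,\mathcal B,\mu)$ be a $\sigma$-finite measure space with $L^2_\mu(\Gamma)$ separable. Let $H$ be a real separable Hilbert space, identified with its dual, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. We write $\|\cdot\|_\mu$ for the norm of $L^2_\mu(\Gamma;H)$. Given $f$ in this space, we seek $u\in L^2_\mu(\Gamma;H)$ such that

$$\bar a(u,v):=\int_\Gamma a(u(\gamma),v(\gamma);\gamma)\,d\mu=\int_\Gamma(f(\gamma),v(\gamma))\,d\mu\qquad\forall v\in L^2_\mu(\Gamma;H).\tag{1}$$

Unless otherwise stated, we assume that

$$a(w,v;\gamma)=(w,v)+p(\gamma)\,c(w,v),\qquad c(v,v)\ge0,\qquad 0<p_-\le p(\gamma)\le p_+,\tag{2}$$

where $p$ is measurable and $c$ is a bounded bilinear form, not necessarily symmetric. Typically, $(\cdot,\cdot)$ is the diffusion form and $c$ is convection by an incompressible flow. The load may depend on any number of parameters. We set

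$$K=p_+/p_-,\qquad \mathrm{Pe}=p_+\|c\|,\qquad \Lambda=K+\mathrm{Pe}.$$

Let us rewrite the problem. Put $b=p_+/p$, $d\nu=d\mu/b$ and $Y=L^2_\nu(\Gamma)$. We identify $v\in L^2_\nu(\Gamma;H)$ with the Hilbert–Schmidt operator $\psi\mapsto\int\psi v\,d\nu$ from $Y$ to $H$, so that $\varphi\otimes w$ becomes $w\varphi^T$. The Hilbert–Schmidt inner product and norm are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and singular values by $\sigma_1\ge\sigma_2\ge\cdots$. We use $(\cdot,\cdot)$ and $|\cdot|$ in $Y$ as well.

Define $A$ by $(Aw,v)=p_+c(w,v)$, let $B$ be multiplication by $b$, and put $F=bf$. Then $\bar a(X,X')=\langle LX,X'\rangle$, and **(1)** reads

$$Lu=F,\qquad LX:=AX+XB,\qquad (Aw,w)\ge0,\quad I\le B\le KI.\tag{3}$$

The bilinear form and the right-hand side have not changed, so neither have the Galerkin equations. If $\sigma_j(f)$ are the POD singular values of $f$ in $L^2_\mu(\Gamma;H)$, then

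$$\sigma_j(F)\le\sqrt K\,\sigma_j(f),\qquad \|v\|_\mu\le\|Lv\|\le\Lambda\|v\|_\mu.\tag{4}$$

The first bound holds because $F$ is unitarily equivalent to $\sqrt b\,f$. The others follow from $\|v\|^2\le\|v\|_\mu^2\le\langle Lv,v\rangle$ and $\|L\|\le\Lambda$.

**Definition 1** Let $X$ have finite rank, and let $P$ and $Q$ be the orthogonal projectors onto the ranges of $X$ and $X^T$. We call $X$ a *Galerkin mode* of the residual $R$ if $G=R-LX$ satisfies

$$PG=0,\qquad GQ=0.\tag{5}$$

Its *energy* is $\langle LX,X\rangle=\langle R,X\rangle$, and its *size* is $\ell=\|PRQ\|$.

For $X=\varphi\otimes w\neq0$, conditions **(5)** say that $G$ is orthogonal to all $\psi\otimes w$ and all $\varphi\otimes v$. These are the usual PGD equations, that is, equations (29)–(30) of [11] with $A_\gamma$ replaced by the identity.

A *Galerkin expansion* is a sequence

$$R_0=F,\qquad R_n=R_{n-1}-LX_n,\qquad u_n=X_1+\dots+X_n,\tag{6}$$

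where $X_n$ is a nonzero Galerkin mode of $R_{n-1}$, of size $\ell_n$. Thus $R_n=L(u-u_n)$. If a residual vanishes, the process stops and $u_n=u$ from then on.

For use in Section 6, Lemmas 1 and 3 and Proposition 1 are proved under weaker assumptions. There, $Y$ is any real separable Hilbert space, $A$ is maximal accretive and $B\ge I$ is self-adjoint. Both operators may be unbounded, in which case the ranges of $X$ and $X^T$ are required to lie in $D(A)$ and $D(B)$.

## 3 DECAY OF THE RESIDUAL

A Galerkin mode does not solve a minimization problem. Nevertheless, it always reduces the residual in the weighted norm just introduced.

**Lemma 1** If $X$ is a Galerkin mode of $R$, then

$$G=(I-P)R(I-Q).\tag{7}$$

Consequently, $\sigma_j(G)\le\sigma_j(R)$ for all $j$, and

$$\|X\|^2\le\langle LX,X\rangle\le\ell^2\le\|R\|^2-\|G\|^2.\tag{8}$$

*Proof.* Since $X(I-Q)=0$ and $(I-P)X=0$, we have $(I-P)(AX+XB)(I-Q)=0$. By **(5)**, $G=(I-P)G(I-Q)$, and **(7)** follows. The operators $G$ and $PRQ$ are two different blocks of $R$, which gives the last inequality in **(8)**. The others follow from $\|X\|^2\le\langle LX,X\rangle=\langle PRQ,X\rangle\le\ell\|X\|$. ∎

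To count the modes of a given size, we use the function

$$N_R(t)=\sum_j\log\Big(1+\frac{\sigma_j(R)^2}{t^2}\Big)=\log\det\big(I+t^{-2}RR^T\big),\qquad t>0.$$

For $s\ge0$, the quantity $t^2\log(1+s/t^2)$ is nondecreasing in $t$, is at most $s$, and tends to zero with $t$. Hence $t^2N_R(t)$ is nondecreasing, and it tends to zero as $t\to0$ by dominated convergence.

**Lemma 2** Assume **(3)**. Every Galerkin mode of $R$ satisfies

$$\|PR\|^2\le\frac{(K+1)^2}{4K}\,\ell^2\le K\ell^2,\qquad N_G(t)\le N_R(t)-\frac{\ell^2}{t^2+K\ell^2}.\tag{9}$$

In particular, in every Galerkin expansion,

$$\#\{n:\ \ell_n\ge t\}\le(K+1)\,N_F(t).\tag{10}$$

*Proof.* From $PR=P\,LX$ we obtain

$$PRQ=PAX+XBQ,\qquad PR(I-Q)=XB(I-Q).$$

We have $\langle PAX,XBQ\rangle=\operatorname{tr}(A\,XBX^T)\ge0$, because $XBX^T$ is positive semi-definite. Hence $\|XBQ\|\le\ell$. As $(B-I)(KI-B)\ge0$, the usual proof of the Kantorovich inequality gives

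$$\|XB\|^2\le(K+1)\|XBQ\|\,\|X\|-K\|X\|^2\le\frac{(K+1)^2}{4K}\|XBQ\|^2.$$

The first part of **(9)** now follows from $\|PR\|^2=\ell^2+\|XB\|^2-\|XBQ\|^2$.

Let $g(s)=s/(t^2+s)$. By **(7)** and the concavity of $\log\det$,

$$N_G(t)\le N_{R(I-Q)}(t)\le N_R(t)-\operatorname{tr}\big((t^2+RR^T)^{-1}RQR^T\big)=N_R(t)-\operatorname{tr}\big(Q\,g(R^TR)\big).$$

The function $g$ is operator monotone, so

$$g(R^TR)\ge g(R^TPR)\ge\frac{R^TPR}{t^2+\|PR\|^2}.$$

Since $\operatorname{tr}(QR^TPR)=\ell^2$, the second part of **(9)** follows. Each mode with $\ell_n\ge t$ therefore lowers the nonnegative, nonincreasing sequence $N_{R_n}(t)$ by at least $1/(K+1)$. This proves **(10)**. ∎

These lemmas already settle the case of a separable load.

**Lemma 3** A residual of rank one has a Galerkin mode of rank one.

*Proof.* Let $R=g\psi^T$. For $\beta\ge1$, let $w_\beta$ be the normalization of $(A+\beta)^{-1}g$, and put $\hat\alpha(\beta)=(Aw_\beta,w_\beta)\ge0$. For $\alpha\ge0$, let $\varphi_\alpha$ be the normalization of $(B+\alpha)^{-1}\psi$, and put $\hat\beta(\alpha)=(B\varphi_\alpha,\varphi_\alpha)\ge1$.

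Both functions are continuous. As $\beta\to\infty$, we have $\beta(A+\beta)^{-1}g\to g$ and $A(A+\beta)^{-1}g\to0$, so $\hat\alpha(\beta)=o(\beta)$. Likewise $\hat\beta(\alpha)=o(\alpha)$. By the intermediate value theorem, $\hat\beta\circ\hat\alpha$ has a fixed point $\beta$.

Put $\alpha=\hat\alpha(\beta)$, $w=w_\beta$ and $\varphi=\varphi_\alpha$. Then $R\varphi=x(A+\beta)w$ and $R^Tw=x'(B+\alpha)\varphi$ for some $x,x'>0$. Computing $(R\varphi,w)$ in both ways gives $x=x'$. Thus $xw\varphi^T$ satisfies **(5)**. ∎

**Theorem 3.1** Assume **(2)**, and let $f$ have rank one. A rank-one Galerkin mode exists at each step, and every Galerkin expansion satisfies

$$\|u-u_n\|_\mu\le\|R_n\|\le\sqrt K\,\Big(\frac{K-1}{K+1}\Big)^n\|f\|_\mu.\tag{11}$$

*Proof.* By Lemma 1, every residual has the form $R=g\psi^T$, so Lemma 3 applies. For a nonzero mode we have $Pg\ne0$, and **(9)** gives $|Q\psi|^2\ge4K(K+1)^{-2}|\psi|^2$. By **(7)**, $\|G\|\le\frac{K-1}{K+1}\|R\|$. We conclude with **(4)**. ∎

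## 4 RANK-ONE EXPANSIONS WITH STABLE MODES

For a general load, some condition on the modes is necessary. If $c=0$, the rank-one modes are the terms of the POD, and an infinite expansion could omit the first term forever. The PI algorithm avoids this because the smaller terms are unstable fixed points. We show that the same mechanism works for non-symmetric problems.

### 4.1 Linearization of the Power Iteration Algorithm

Given $w$, the PI algorithm computes $\varphi(w)$, and then $T(w)$, from

$$\langle R-L(w\varphi(w)^T),\,w\psi^T\rangle=0\quad\forall\psi,\qquad \langle R-L(T(w)\varphi(w)^T),\,v\varphi(w)^T\rangle=0\quad\forall v.$$

It then normalizes $T(w)$. For the operator **(3)**, with $\varphi=\varphi(w)$, these equations are

$$\big((Aw,w)+|w|^2B\big)\varphi=R^Tw,\qquad \big(|\varphi|^2A+(B\varphi,\varphi)\big)T(w)=R\varphi.\tag{12}$$

Rank-one Galerkin modes correspond to nonzero fixed points of $T$. Near such a point, $T$ is smooth in the graph norm of $D(A)$. It is homogeneous of degree one, so $T'(w)w=w$.

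**Definition 2** A rank-one Galerkin mode is *stable* if $T'(w)$ has no complex eigenvalue of modulus greater than one.

By the principle of linearized instability, every asymptotically stable fixed point of the normalized iteration has this property. No spectral gap is required.

The next result states that a stable mode can be small only if the whole residual is small in the norm

$$\|R\|_{\rm w}:=\|(I+A)^{-1}RB^{-1/2}\|.$$

Its constant does not depend on $A$ or $B$.

**Proposition 1** If $X$ is a stable rank-one mode of $R$, of size $\ell$, then

$$\|G\|_{\rm w}\le3\,\ell\,\big(1+N_G(\ell)\big)^{1/2}.\tag{13}$$

*Proof.* Write $X=xw\varphi^T$ with $|w|=|\varphi|=1$ and $x>0$, so that $\varphi(w)=x\varphi$. Set

$$\alpha=(Aw,w),\quad\beta=(B\varphi,\varphi),\quad\lambda=\alpha+\beta,\quad M_A=A+\beta,\quad M_B=B+\alpha.$$

Then $\alpha\ge0$, $\beta\ge1$ and $\ell=x\lambda$. The operator norms of $M_A^{-1}$ and $M_B^{-1}$ are at most $1/\beta$ and $1/(1+\alpha)$. Let

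$$S=G+\ell\,w\varphi^T.$$

By **(5)**, $S\varphi=\ell w$ and $S^Tw=\ell\varphi$. The singular values of $S$ are those of $G$, together with $\ell$.

*Step 1: the derivative.* We differentiate **(12)**, using

$$R=G+x\,(Aw)\varphi^T+x\,w(B\varphi)^T.$$

A perturbation $\delta\perp w$ of $w$ changes $\varphi(w)$, to first order, by $M_B^{-1}\big(G^T\delta-x(A\delta,w)\varphi\big)$. A perturbation $x\varepsilon$ of $x\varphi$, with $\varepsilon\perp\varphi$, changes $T(w)$ by $M_A^{-1}\big(x^{-1}G\varepsilon-(B\varepsilon,\varphi)w\big)$. Perturbations along $w$ or $\varphi$ only rescale the results.

Hence $T'(w)$ acts modulo $w$ as $M_A^{-1}E_2M_B^{-1}E_1$, where

$$E_1\delta=x^{-1}G^T\delta-((A-\alpha)\delta,w)\,\varphi,\qquad E_2\varepsilon=x^{-1}G\varepsilon-((B-\beta)\varepsilon,\varphi)\,w.$$

Note that $E_1w=0$ and $E_2\varphi=0$. Since $A-\alpha=M_A-\lambda$ and $B-\beta=M_B-\lambda$,

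$$\begin{aligned}D_1&:=E_1M_A^{-1}=x^{-1}S^T\big(M_A^{-1}-\lambda^{-1}ww^T\big),\\ D_2&:=E_2M_B^{-1}=x^{-1}S\big(M_B^{-1}-\lambda^{-1}\varphi\varphi^T\big).\end{aligned}\tag{14}$$

Both operators are Hilbert–Schmidt, so $D=D_2D_1$ is of trace class.

Suppose that $Dy=zy$ with $y\ne0$ and $|z|>1$. Then $\delta=M_A^{-1}y$ is not a multiple of $w$, because $E_1\delta\neq0$, and $T'(w)\delta=z\delta$ modulo $w$. As $z\ne1$, adding a suitable multiple of $w$ to $\delta$ gives an eigenvector of $T'(w)$ with eigenvalue $z$. This contradicts stability. Thus all the eigenvalues $z_j$ of $D$ satisfy $|z_j|\le1$.

*Step 2: an upper bound for the trace.* Put $h=\beta(1+\alpha)$ and $t^2=x^2h$. Since $\beta\ge1$, we have $\lambda\le h\le\lambda^2$, so $t\le\ell$.

The first bracket in **(14)** has norm at most $2/\beta$. The second is a difference of two positive operators of norm at most $1/(1+\alpha)$, so it has norm at most $1/(1+\alpha)$. Therefore

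$$\sigma_j(D_1)\sigma_j(D_2)\le2\sigma_j(S)^2/t^2.$$

We use two classical facts [15]. Lidskii's theorem gives $\operatorname{tr}D=\sum_jz_j$. The inequalities of Weyl and Horn give

$$\sum_j\log(1+|z_j|)\le\sum_j\log\big(1+\sigma_j(D_1)\sigma_j(D_2)\big).$$

Since $s\le\log(1+s)/\log2$ on $[0,1]$, and $\log(1+2s)\le2\log(1+s)$ for $s\geq0$, we obtain

$$t^2\operatorname{tr}D\le\frac{2\,t^2N_S(t)}{\log2}\le\frac{2\,\ell^2N_S(\ell)}{\log2}\le2\ell^2+3\ell^2N_G(\ell).\tag{15}$$

*Step 3: a lower bound for the trace.* Let $\Theta=\operatorname{tr}(M_A^{-1}SM_B^{-1}S^T)$. Expanding **(14)** gives

$$\operatorname{tr}D=x^{-2}\Theta-\lambda(M_A^{-1}w,w)-\lambda(M_B^{-1}\varphi,\varphi)+1.$$

We multiply by $t^2$, and use $h\ge\lambda$ and **(15)**:

$$h\Theta\le t^2\operatorname{tr}D+x^2(\lambda^2+\lambda-h)\le3\ell^2\big(1+N_G(\ell)\big).\tag{16}$$

Accretivity gives $(M_A^{-1}y,y)\ge\beta|M_A^{-1}y|^2$. It also gives $|v+Av/\beta|\le|v+Av|$, and hence $|(I+A)^{-1}y|\le\beta|M_A^{-1}y|$. Finally, $(1+\alpha)M_B^{-1}\ge B^{-1}$ because $B\ge I$. It follows that

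$$h\Theta\ge(1+\alpha)\,\big\|\beta M_A^{-1}SM_B^{-1/2}\big\|^2\ge\|S\|_{\rm w}^2.$$

As $\|G\|_{\rm w}\le\|S\|_{\rm w}+\ell$ and $\sqrt3+1<3$, estimate **(13)** follows from **(16)**. ∎

### 4.2 Convergence of the Expansion

Let us define, in terms of the load and $K$ only,

$$\mathcal N(t)=\sum_j\log\Big(1+\frac{K\sigma_j(f)^2}{t^2}\Big),\qquad \omega(t)=3K\,t\,\big(1+\mathcal N(t)\big)^{1/2}.$$

The function $\omega$ is nondecreasing, and $\omega(t)\to0$ as $t\to0$.

**Theorem 4.1** Assume **(2)**, let $f\in L^2_\mu(\Gamma;H)$, and consider a Galerkin expansion whose modes are all of rank one and stable. Then $u_n\to u$ in $L^2_\mu(\Gamma;H)$. More precisely, for every $t>0$:

(i) The bound $\|u-u_n\|_\mu\le\omega(t)$ holds for all $n\ge1$, with at most $(K+1)\mathcal N(t)$ exceptions.

(ii) The bound $\|u-u_n\|_\mu\le\Lambda\,\omega(t)$ holds for every $n>(K+1)\mathcal N(t)$.

Statement (i) does not involve the form $c$, so it is uniform in the Péclet number.

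*Proof.* The error $e=u-u_n$ satisfies $e(\gamma)=(A+b(\gamma))^{-1}R_n(\gamma)$. For $b\ge1$, accretivity gives $|(A+b)^{-1}y|\le|(A+I)^{-1}y|$. Hence

$$\|e\|_\mu^2=\int_\Gamma b\,|e|^2\,d\nu\le K^2\int_\Gamma b^{-1}|(I+A)^{-1}R_n|^2\,d\nu=K^2\|R_n\|_{\rm w}^2.$$

By Lemma 1 and **(4)**, $N_{R_n}\le N_F\le\mathcal N$. Proposition 1 therefore gives $\|u-u_n\|_\mu\le\omega(\ell_n)$. Statement (i) follows from **(10)**, and it implies convergence.

If $n>(K+1)\mathcal N(t)$, some index $i\le n$ is not exceptional. By **(4)** and Lemma 1,

$$\|u-u_n\|_\mu\le\|R_n\|\le\|R_i\|\le\Lambda\|u-u_i\|_\mu\le\Lambda\,\omega(t).\qquad∎$$

Let $d_n(u)$ be the error of the best rank-$n$ approximation of $u$ in $L^2_\mu(\Gamma;H)$. This is the error of the POD, and of the optimal TN expansion of [11] for this norm.

**Corollary 1** Under the assumptions of Theorem 4.1, the following rates hold.

(i) If $d_n(u)=O(n^{-r})$ for some $r>0$, then $\|u-u_n\|_\mu=O(n^{-r})$.

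(ii) If $\sigma_j(f)$ decays geometrically, then $\|u-u_n\|_\mu=O(e^{-c_0\sqrt n})$ for some $c_0>0$.

(iii) If $f$ has rank $m$, then $\|u-u_n\|_\mu=O(e^{-n/(5Km)})$.

The implied constants may depend on the data, including $\mathrm{Pe}$.

*Proof.* (i) Since $f=u+b^{-1}Au$, we have $d_{2n}(f)\le(1+\mathrm{Pe})\,d_n(u)$. Thus $\sigma_j(f)=O(j^{-r-1/2})$, and comparison with an integral gives $\mathcal N(t)\le Ct^{-2/(2r+1)}$. Apply Theorem 4.1(ii) with $t=C'n^{-r-1/2}$ and $C'$ large.

(ii) Here $\mathcal N(t)=O(\log^2(1/t))$. Take $t=e^{-2c_0\sqrt n}$ with $c_0$ small.

(iii) Here $\mathcal N(t)\le2m\log(1/t)+C$ for $t\le1$. Take $t=C'e^{-n/(2(K+1)m)}$ with $C'$ large, and use $2(K+1)<5K$. ∎

**Remark 1** Theorem 4.1 does not assert that stable modes exist. Take $H=Y=\mathbb R^2$, $B=F=I$, and let $A$ be a rotation by a right angle. Then $T(w)$ is parallel to $(I+A)^{-1}w$, and there is no rank-one mode at all. This is the mechanism behind Example 2.1 of [10].

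## 5 EXPANSIONS WITH MODES OF RANK TWO

For loads of finite rank, the obstruction in Remark 1 disappears once modes of rank two are allowed.

### 5.1 Existence of Modes

This subsection does not use **(2)** or **(3)**. We only assume that

$$LX=\sum_{i=1}^{i_0}A_iXB_i,\qquad\langle LX,X\rangle\ge\|X\|^2,\qquad\|L\|\le\Lambda,\tag{17}$$

with bounded operators $A_i$ and $B_i$. After scaling, this covers every affine coercive problem, with any number of parameters. We put $\eta=1/(8\Lambda^2)$.

**Theorem 5.1** Assume **(17)**, and suppose that $\sigma_j(R)>0$ and $\sigma_{j+1}(R)\le\eta\,\sigma_j(R)$ for some $j$. Then $R$ has a Galerkin mode $X$ of rank at most two with $\|X\|\ge4\eta\,\sigma_j(R)$.

In particular, if the load has finite rank, every nonzero residual of a Galerkin expansion has a nonzero mode of rank at most two.

We use the fixed point index on Euclidean neighborhood retracts, a class that includes closed semialgebraic sets. The index is local, and it is invariant under homotopies with no fixed points on the boundary. For a self-map of a compact such space, it equals the Lefschetz number [17]. We also use that, when a torus acts linearly on a compact semialgebraic set, the set and its fixed point set have the same Euler characteristic [18].

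*Proof.* We normalize $\sigma_j(R)=1$. In Steps 1–3, $H$ and $Y$ are finite-dimensional.

*Step 1: a priori bounds.* Obtain $E$ from $R$ by replacing the first $j$ singular values by one and the others by zero. For $s\in[0,1]$, put

$$L_s=(1-s)L+sI,\qquad R_s=(1-s)R+sE.$$

The operator $L_s$ satisfies the two bounds in **(17)**. Split the singular value decomposition of $R_s$ after $j$ terms, as $R_s=R'+R''$. The pseudo-inverse $R'^{+}$ has operator norm at most one, $R''$ has operator norm at most $\eta$, and $R'=R_sR'^{+}R_s$.

Let $X\ne0$ be a mode of rank at most two for $(L_s,R_s)$, and put $x=\|X\|$. By **(5)**, both $\|PR_s\|$ and $\|R_sQ\|$ are at most $\Lambda x$. Coercivity gives $x\le\|PR_sQ\|$. Hence

$$x\le\|R\|,\qquad x\le\Lambda^2x^2+\sqrt2\,\eta.\tag{18}$$

The second inequality excludes $x=4\eta$, for which its right-hand side equals $(2+\sqrt2)\eta$. Let $\mathcal M$ be the set of matrices of rank at most two. We conclude that no mode lies on the boundary in $\mathcal M$ of

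$$\mathcal O=\{X\in\mathcal M:\ 4\eta<\|X\|<\|R\|+1\}.$$

*Step 2: modes as fixed points.* For $h>0$ and $G=R_s-L_sX$, define

$$\Phi_s(X)=(I+hGX^T)\,X\,(I+hX^TG).$$

This map sends $\mathcal M$ into itself. Put $d^2=\|GX^T\|^2+\|X^TG\|^2$, which vanishes exactly at the modes. We have

$$\Phi_s(X)-X=h\,(GX^TX+XX^TG)+h^2(GX^T)X(X^TG).$$

Thus, on the ball $\|X\|\le2\|R\|+1$, uniformly in $s$ and for all small $h$,

$$\langle G,\Phi_s(X)-X\rangle\ge hd^2/2,\qquad\|\Phi_s(X)-X\|\le Chd.\tag{19}$$

The fixed points of $\Phi_s$ in this ball are therefore the modes. By Step 1, $\Phi_0$ and $\Phi_1$ have the same index on $\mathcal O$.

*Step 3: the index.* Let $J(X)=\|X\|^2-2\langle E,X\rangle$, and consider

$$\mathcal K=\{X\in\mathcal M:\ J(X)\le-1/2\}.$$

This compact set lies in the ball of Step 2 and does not contain zero. At $s=1$ we have $L_1=I$ and $R''=0$, so the argument of Step 1 gives $x\le x^2$. Every nonzero mode then satisfies $J(X)=-x^2\le-1$. It therefore lies both in $\mathcal O$ and in the interior of $\mathcal K$.

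By **(19)**, $\Phi_1$ does not increase $J$ for small $h$, so it maps $\mathcal K$ into itself. Letting $h\to0$ gives a homotopy to the identity of $\mathcal K$. The index is therefore the Euler characteristic $\chi(\mathcal K)$.

In suitable bases, $E=\operatorname{diag}(I_j,0)$. Scaling the rows and columns of index greater than $j$ down to zero retracts $\mathcal K$ by deformation onto its subset of $j\times j$ matrices. The maximal torus of $SO(j)$ acts on this subset by conjugation.

The matrices fixed by the torus are block diagonal. They have $\lfloor j/2\rfloor$ blocks that are multiples of plane rotations, and one scalar block if $j$ is odd. A nonzero matrix of this form has rank at most two precisely when it has a single nonzero block. For each block, the condition $J\le-1/2$ defines a nonempty compact convex set. Hence

$$\chi(\mathcal K)=\lceil j/2\rceil\ne0,$$

and $\Phi_0$ has a fixed point in $\mathcal O$.

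*Step 4: infinite dimension.* Choose increasing finite-dimensional subspaces $H_n\subset H$ and $Y_n\subset Y$, with dense unions, which contain the first $j$ singular vectors of $R$. The compressed problems satisfy the same assumptions. They have modes $X_n$ with $4\eta\le\|X_n\|\le\|R\|$.

By the singular value decomposition, write $X_n=W_nV_n^T$. Here $W_n$ and $V_n$ are bounded, have two columns, and have the same ranges as $X_n$ and $X_n^T$. Along a subsequence, they converge weakly to some $W$ and $V$.

Put $\Delta_n=(W_n-W)V_n^T$. The Galerkin equations, together with the approximation of $W$ from $H_n$, give $\langle R-LX_n,\Delta_n\rangle\to0$. Since $R$ is compact, $\langle R,\Delta_n\rangle\to0$. Since $(W_n-W)^TA_iW\to0$ for each $i$, we also have $\langle L(WV_n^T),\Delta_n\rangle\to0$. Thus $\langle L\Delta_n,\Delta_n\rangle\to0$, and so $X_n-WV_n^T\to0$. In the same way, $X_n-W_nV^T\to0$.

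It follows that $X_n-P_WX_nP_V\to0$, where $P_W$ and $P_V$ project onto the ranges of $W$ and $V$. The operators $P_WX_nP_V$ are bounded in a fixed finite-dimensional space. A subsequence of $X_n$ therefore converges strongly, and the equations $X^TG=0$ and $GX^T=0$ pass to the limit.

For the last assertion, note that $L$ preserves finiteness of rank, and take $j=\operatorname{rank}R$. ∎

### 5.2 Convergence of the Expansion

We return to **(2)**. Fix $k\ge1$ and $\tau\in(0,1]$. A mode of rank at most $k$ is called *$\tau$-dominant* if its energy is at least $\tau^2$ times the supremum of the energies of all such modes. This supremum is finite by **(8)**, so $\tau$-dominant modes exist whenever $\tau<1$. For symmetric problems, the $1$-dominant modes are the optimal modes of [9].

**Theorem 5.2** Assume **(2)**, and let $k\ge2$ and $0<\tau<1$. Suppose that $f$ has finite rank or, more generally, that $\liminf_j\sigma_j(f)^{1/j}<1/(8\Lambda^2)$. Then the expansion by $\tau$-dominant modes of rank at most $k$ never breaks down, and it converges to $u$. If $f$ has rank $m$, then

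$$\|u-u_n\|_\mu\le\frac{\sqrt{2mK}}{\tau}\,(8\Lambda^2)^m\exp\Big(-\frac{n}{2(K+1)m}\Big)\|f\|_\mu.\tag{20}$$

*Proof.* Let $\varepsilon>0$. By hypothesis, there is an integer $m\geq1$ with $\sigma_{m+1}(F)\le\eta^m\varepsilon$. For a load of finite rank, we take $m$ to be that rank.

Consider a residual $R$ with $\sigma_1(R)\ge\varepsilon$. By Lemma 1, $\sigma_{m+1}(R)\le\eta^m\sigma_1(R)$. The first index $j$ with $\sigma_{j+1}(R)\le\eta\,\sigma_j(R)$ therefore satisfies $j\le m$ and $\sigma_j(R)\ge\eta^{m-1}\varepsilon$. By Theorem 5.1 and **(8)**, every $\tau$-dominant mode of $R$ has size at least

$$t=\tau\eta^m\varepsilon.$$

In particular, it is nonzero. By **(10)**, only finitely many residuals satisfy $\sigma_1(R_n)\ge\varepsilon$. Since $\sigma_j(R_n)\le\min\{\sigma_1(R_n),\sigma_j(F)\}$, dominated convergence gives $\|R_n\|\to0$.

Now let $f$ have rank $m$, let $R_n\neq0$, and take $\varepsilon=\sigma_1(R_n)$. The first $n$ modes all have size at least $t$, and $t\le\sigma_1(F)$. By **(10)**,

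$$n\le(K+1)\,m\log\big(2\sigma_1(F)^2/t^2\big).$$

Estimate **(20)** follows from this inequality, from $\|R_n\|\le\sqrt m\,\varepsilon$, and from **(4)**. ∎

**Remark 2** For fixed $K$ and $m$, the number of modes that **(20)** requires for a given accuracy grows only logarithmically with the Péclet number. An arbitrary load may first be replaced by a separated approximation $f_m$, as is done in practice. This changes the solution by at most $\|f-f_m\|_\mu$.

## 6 THE HEAT EQUATION

Since Proposition 1 allows unbounded operators, it also applies to the space–time PGD of [1, 4]. Let $B$ be a self-adjoint positive definite operator with compact inverse on a Hilbert space $Y$. An example is the Dirichlet Laplacian on a bounded domain. After rescaling time, we may assume $B\ge I$. We consider

$$\partial_tu+Bu=f\quad\text{on }(0,t_*),\qquad u(0)=0,\qquad f\in L^2(0,t_*;Y).\tag{21}$$

Take $H=L^2(0,t_*)$ and $F=f$. Let $A=d/dt$, with domain $\{w\in H^1(0,t_*):w(0)=0\}$, which is maximal accretive. Equations **(12)** are then the usual alternation between an elliptic problem and an ordinary differential equation.

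**Theorem 6.1** Consider a rank-one Galerkin expansion for **(21)**, and assume one of the following:

(i) all its modes are stable;

(ii) $f$ has rank one, in which case a mode exists at each step.

Then $u_n\to u$ strongly in $L^2(0,t_*;D(B^{1/2}))$ and in $C([0,t_*];Y)$. The convergence also holds weakly in $H^1(0,t_*;Y)\cap L^2(0,t_*;D(B))$.

*Proof.* We first show that $\|R_n\|_{\rm w}\to0$. In case (i), **(8)** gives $\ell_n\to0$. By Proposition 1 and Lemma 1,

$$\|R_n\|_{\rm w}^2\le9\,\ell_n^2\big(1+N_F(\ell_n)\big)\to0.$$

In case (ii), each residual has the form $R=g\psi^T$, and Lemma 3 gives existence. For any rank-one mode, the unit vector $\varphi$ is parallel to $M_B^{-1}\psi$. Hence

$$(\psi,\varphi)^2=\frac{(M_B^{-1}\psi,\psi)^2}{|M_B^{-1}\psi|^2}\ge(1+\alpha)(M_B^{-1}\psi,\psi)\ge(B^{-1}\psi,\psi).$$

By **(7)**, $\|R\|^2-\|G\|^2\ge\|RQ\|^2\ge\|RB^{-1/2}\|^2$. Therefore $\sum_n\|R_n\|_{\rm w}^2\le\|F\|^2$.

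In both cases $R_n$ is bounded, by Lemma 1. The bounded map $R\mapsto(I+A)^{-1}RB^{-1/2}$ is injective, so $R_n\rightharpoonup0$. By maximal regularity, $u-u_n=L^{-1}R_n$ tends weakly to zero in $H^1(0,t_*;Y)\cap L^2(0,t_*;D(B))$. By the Aubin–Lions and Arzelà–Ascoli theorems, this space embeds compactly in the two spaces of the statement. ∎

**Remark 3** Discretize **(21)** by a Galerkin method in space and the implicit Euler method in time. Diagonalizing the discrete diffusion operator gives a finite-dimensional problem of the form **(3)**, in which $K$ is the condition number of that operator. Theorem 5.2 then applies to every right-hand side.

## 7 EXAMPLES AND COUNTEREXAMPLES

### 7.1 The Rate for a Separable Load

The test problem of [11] is $\gamma u'-u''=\gamma/500$ on $(0,10)$, with $u(0)=1$, $u'(10)=0$ and $\gamma\in[2.5,50]$. Here $c(v,v)=v(10)^2/2\ge0$ and $K=20$. When the boundary value is lifted by a constant, the load has rank one.

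By Theorem 3.1, each mode multiplies the residual norm by at most $19/21$. For the 94 modes reported in [11], the guaranteed reduction factor is about $8\cdot10^{-5}$.

The contraction factor in **(11)** cannot be improved. Take $H=Y=\mathbb R^2$ and $B=\operatorname{diag}(1,K)$, and let $A$ be $\mathrm{Pe}$ times a rotation by a right angle. Let $R=g\psi^T$, with $\psi$ parallel to $(1,\pm\sqrt K)$.

For a rank-one mode we have $\alpha=0$. Hence $\varphi$ is parallel to $(1,\pm1/\sqrt K)$, and $\beta=2K/(K+1)$. By **(7)**, the next residual has the same form with the opposite sign, and at every step

$$\frac{\|G\|}{\|R\|}=\frac{K-1}{K+1}\cdot\frac{\mathrm{Pe}}{(\mathrm{Pe}^2+\beta^2)^{1/2}}.$$

The last factor tends to one as $\mathrm{Pe}\to\infty$.

### 7.2 A Flow That Changes Direction

In the remaining examples **(2)** does not hold. We take $Y=L^2_\mu(\Gamma)$, and $L$ is the operator of $\bar a$.

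Consider $-u''+\gamma u'=\cos x$ for $2\pi$-periodic functions of zero mean, with $(w,v)=\int w'v'$. Let $\gamma$ be uniformly distributed on $[-\gamma_0,\gamma_0]$. On the span of $g=\cos x$ and $\sin x$, the operator is $I+\gamma C$, where $C=d/dx$ is a rotation by a right angle.

Suppose that $R_n=(-\gamma C)^ng$. For any $w$ not orthogonal to $C^ng$, the function $\varphi(w)$ is a nonzero multiple of $\gamma^n$. Thus $\int\gamma\,\varphi(w)^2d\mu=0$, and $T(w)$ is parallel to $C^ng$.

The PI algorithm therefore reaches the only rank-one mode in one sweep. That mode is $R_n$ itself, so $R_{n+1}=-\gamma CR_n$. The expansion diverges when $\gamma_0>1$. Hence the positivity of $p$ cannot be dropped from Theorems 3.1 and 4.1.

### 7.3 Divergence with Arbitrarily Small Asymmetry

For general parameter dependence, no smallness condition on the norm of the skew-symmetric part can replace **(2)**.

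**Theorem 7.1** For every $\delta\in(0,1)$, there is a problem **(1)** with a load of finite rank and

$$a(w,v;\gamma)=(w,v)+(C(\gamma)w,v),\qquad C(\gamma)^T=-C(\gamma),\qquad |C(\gamma)w|\le\delta|w|,$$

which has a rank-one Galerkin expansion with the following properties:

(i) each mode is $1$-dominant among the rank-one modes;

(ii) each mode is an exponentially attracting fixed point of the normalized PI algorithm;

(iii) $\|u-u_n\|_\mu\ge q^n/2$ for some $q>1$ and all $n$.

*Proof.* Let $H=\ell^2(\mathbb N_0)$, with canonical basis $(e_i)$. Let $\Gamma=(0,1)$ with Lebesgue measure, and let $\theta_0,\theta_1,\dots$ be independent Rademacher functions. For an integer $M$ and $q>1$, put

$$h_l=\kappa/l\ \ (1\le l\le M),\qquad h_l=0\ \ (l>M),\qquad \kappa^{-1}=\sum_{l=1}^Mq^{-l}/l.$$

Thus $\sum_lh_lq^{-l}=1$. Let $Z$ be the skew-symmetric Toeplitz matrix with $Z_{i,i+l}=h_l$, and set $C(\gamma)_{ij}=\theta_i(\gamma)Z_{ij}\theta_j(\gamma)$.

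The sums $\sum_{l\le M}l^{-1}\sin lx$ are bounded by an absolute constant $C_0$ [19], so $C(\gamma)$ has norm at most $2C_0\kappa$. We fix $M$ so that $s_M=\sum_{l\le M}1/l$ exceeds both $2$ and $2C_0/\delta$. As $q\to1$, we have $\kappa\to1/s_M$. We take $q$ close enough to one that $2C_0\kappa\le\delta$ and $\kappa<1/2$. Two further conditions of this kind appear below.

*The residuals.* On fields of the form $\sum_ix_i\,\theta_i\otimes e_i$, the operator $L$ acts on the coefficients as $I+Z$. Define $R_n=\sum_ir^n_i\,\theta_i\otimes e_i$ by

$$r^n_{n+i}=q^n\sum_{l>i}h_lq^{i-l}\quad(i\ge0),\qquad r^n_{n-i}=-q^n\sum_{l<i}h_lq^{l-i}\quad(1\le i\le n).$$

We take $f=R_0$, which has rank $M$. Direct substitution gives

$$r^n_n=q^n,\qquad r^{n+1}=r^n-q^n(I+Z)e_n,\qquad r^{n+1}_n=0.$$

Hence $X_{n+1}=q^n\theta_n\otimes e_n$ is a Galerkin mode of $R_n$, and the next residual is $R_{n+1}$. Since $\|L\|\le2$, this proves (iii).

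Let $g=q^{-n}r^{n+1}$. Then $g_n=0$ and, for $i\ge1$,

$$g_{n+i}=\sum_{l\ge i}h_lq^{i-l},\qquad g_{n-i}=-\sum_{l\le i}h_lq^{l-i}.$$

In particular, $g_{n+1}=q$. We claim that, for $q$ close to one, all the other entries have modulus at most some $\rho<1$, independent of $n$.

An entry whose sum omits $h_1$ or $h_M$ has modulus at most $\sum_lh_l-h_M$. This bound tends to $1-1/(Ms_M)$ as $q\to1$. The remaining entries are $g_{n-i}$ with $i\ge M$, and

$$|g_{n-i}|\le\sum_lh_lq^{l-M}=1+\kappa\sum_{l=1}^M\frac{q^{l-M}-q^{-l}}{l}.$$

The last sum vanishes at $q=1$, where its derivative is $M(2-s_M)<0$. This proves the claim.

*Dominance.* By the claim, $\sigma_1(R_n)=q^n$ for $n\ge1$. The same holds for $n=0$, because $h_l$ is nonincreasing. Any rank-one mode $X$ of $R_n$ has energy

$$\|X\|^2=\langle R_n,X\rangle\le\sigma_1(R_n)\|X\|.$$

Its energy is therefore at most $q^{2n}$, which proves (i).

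*Attraction.* Put $r=q^{-n}r^n$. Rescaling the residual does not change $T$. For the rescaled residual,

$$\varphi(w)=\sum_i\varphi_i\theta_i,\qquad\varphi_i=r_iw_i/|w|^2.$$

By independence, the matrix $\int\varphi^2(I+C)\,d\mu$ has entries $|\varphi|^2\delta_{ij}+2Z_{ij}\varphi_i\varphi_j$. The right-hand side of the equation for $T(w)$ has entries $r_i\varphi_i$. Differentiating at $w=e_n$ gives

$$T'(e_n)e_i=(r_i^2-2Z_{in}r_i)\,e_i=(g_i^2-Z_{in}^2)\,e_i\qquad(i\ne n).$$

For $i=n+1$ the factor is $q^2-\kappa^2$, which lies in $(0,1)$ for $q$ close to one. All the other factors have modulus at most $\max\{\rho^2,\kappa^2\}<1$. The derivative of the normalized iteration thus has norm less than one, which proves (ii). ∎

**Remark 4** Raising the rank of the modes does not help. Take the direct sum of $k$ copies of this problem, with independent Rademacher families. The sum of the $k$ current modes is a Galerkin mode, and it is also a best rank-$k$ approximation of the residual. By the argument used for (i), it is $1$-dominant among the modes of rank at most $k$. The resulting expansion diverges.

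## 8 CONCLUSION

For elliptic problems of the form **(2)**, symmetrization is not needed to make the PGD converge. Whenever the PI algorithm returns a stable fixed point at each step, the standard rank-one expansion converges, for every square-integrable load and at every Péclet number. It then attains every algebraic rate of the POD.

For loads of finite rank, modes of rank at most two always exist, and those of nearly maximal energy give geometric convergence. Stable modes also give convergence for the heat equation with zero initial value.

The structural assumption matters. Without it, attracting modes of maximal energy can produce a divergent series, however small the asymmetry. Some safeguard, such as the symmetrizations of [10, 11], is then needed.

We have assumed that the modes solve the Galerkin equations exactly, and we have not proved that the inner iteration converges, which is false in general. Theorem 5.1 is an existence result, and an efficient algorithm for its modes remains to be found. We also do not know whether, under **(2)**, every nonzero load of infinite rank has a nonzero Galerkin mode.
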